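\documentclass{elsarticle}
\usepackage{amssymb,amsmath,latexsym}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\E{{\bf E}}
\def\Pr{{\bf P}}
\def\Var{{\bf Var}}
\def\X{{\cal X}}
\def\K{{\cal K}}
\def\G{{\cal G}}
\def\MST{{\rm MST}}
\def\err{{\rm err}}
\def\one{{\bf 1}}
\def\pf{\noindent{\bf Proof:} }
\def\qedf{\hfill $\Box$\medskip}

\title{Gaussian Fluctuations of Optimal Random Matchings in Ahlfors Regular Metric Spaces of Dimension Greater than Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a central limit theorem for the cost of the minimum {\it monochromatic} matching of $n$ independent random points in any compact Ahlfors $Q$-regular metric probability space with $Q>2$. The variance has order $n^{1-2/Q}$. No smoothness, symmetry or connectedness is assumed, and the optimal matching need not be unique. The condition on $Q$ is sharp: for every $0<Q\le 2$ there is a $Q$-regular space in which the central limit theorem fails.
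\end{abstract}

\maketitle

\section{Introduction}

Pairing up data points as cheaply as possible is a basic task in optimization and statistics, and it makes sense whenever distances between the points are defined. For random data the expected cost has been studied extensively. Much less is known about the next question: {\em when $n$ random points of a metric space are matched optimally, how is the cost distributed around its mean?}

For the Euclidean cube, laws of large numbers and concentration inequalities are classical; see Rhee~\cite{Rhee}, Talagrand~\cite[Section 11.5]{Talagrand}, and the books of Steele~\cite{Steele} and Yukich~\cite{Yukich}. Feng~\cite{FengVar} recently obtained upper bounds on the variance. Chatterjee~\cite{Chatterjee} proved lower bounds on the fluctuations for a class of smooth densities, and remarked that the distribution theory was beyond the available methods. Central limit theorems are known for several related problems: the Euclidean minimum spanning tree~\cite{Alexander,KestenLee}, the ground state of the disordered monomer-dimer model on lattice tori~\cite{KR}, the random assignment problem~\cite{Mordant}, and quadratic transport on flat tori of dimension at least five~\cite{FengCLT}.

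Our starting point is the paper of Csaba, Plick and Shokoufandeh~\cite{CPS} on hierarchically separated trees (HSTs). In a balanced HST each non-leaf vertex has $b$ children, and edge weights shrink by a factor $\lambda$ from one level to the next. There the optimal matching is governed by parity: it uses an edge exactly when an odd number of points lie below that edge. They determined the order of the expected cost and proved concentration inequalities, and they proposed extending such results to more general metric spaces by embedding into HSTs. An embedding distorts the cost by far more than its fluctuations, however, so it cannot transfer a limit law.

We obtain the limit law under an assumption on volume growth alone. A compact metric space $(\X,\varrho)$ with more than one point, equipped with a Borel probability measure $\mu$, is {\it Ahlfors $Q$-regular} if, for some $A\ge1$, its closed balls satisfy
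\[
A^{-1}r^Q\le \mu(B(x,r))\le Ar^Q\qquad (x\in\X,\ 0<r\le {\rm diam}\,\X).
\]
Let $L_n$ be the least total length of $\lfloor n/2\rfloor$ disjoint pairs formed from $n$ independent points with law $\mu$.

\begin{theorem}\label{main}
Let $(\X,\varrho,\mu)$ be Ahlfors $Q$-regular with $Q>2$. There are constants $c,C>0$, depending only on $A$ and $Q$, such that
\[
c\,n^{1-2/Q}\le \Var L_n\le C\,n^{1-2/Q}
\]
for all sufficiently large $n$. Moreover, $(L_n-\E L_n)/\sqrt{\Var L_n}$ converges in distribution to the standard normal law.
\end{theorem}

\begin{theorem}\label{sharp}
For each $0<Q\le2$ there is an Ahlfors $Q$-regular space in which $(L_n-\E L_n)/\sqrt{\Var L_n}$ does not converge to the standard normal law.
\end{theorem}

The hypothesis of Theorem~\ref{main} survives any bi-Lipschitz change of the metric. It covers infinitely deep HSTs with $b\lambda^2>1$, normed cubes and compact manifolds of dimension at least three, balls in the Heisenberg group, and fractals such as the Menger sponge.

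The proof keeps the parity description of~\cite{CPS}, but lets the tree depend on the sample. A theorem of Seb\H{o}~\cite{Sebo} provides a tree of nested sets, called moats, that accounts for the optimal cost exactly and changes little when a few points move. We use it to show that $o(n)$ arbitrary changes to the sample barely alter the mean cost of inserting a point, as long as that point lies in a nontrivial connected component. There are two cases.
\begin{itemize}
\item If a ball of radius $r$ lies deep in the tree, distant changes reach it along at most two alternating paths. Their effect is $O(r)$, which is negligible against the local fluctuation scale $r^{Q/2}$.
\item If it lies at bounded depth, signed lengths along long alternating paths stay bounded. This turns out to be incompatible with any effect that varies continuously with the position of a point.
\end{itemize}
Superimposing two optimizers and modifying them locally is an idea from the study of spin glasses~\cite{NS}, applied to monomer-dimer ground states in~\cite{KR}. The comparison of a boundary effect with a bulk fluctuation follows Aizenman and Wehr~\cite{AW}.

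Section~\ref{defs} fixes notation, and Section~\ref{moats} constructs the tree. Section~\ref{compare} contains the main argument. Theorem~\ref{main} is proved in Section~\ref{clt} and Theorem~\ref{sharp} in Section~\ref{low}. Section~\ref{conclusion} lists some remaining questions.

\section{Definitions and basic estimates}\label{defs}

Until Section~\ref{low} we assume $Q>2$ and work with the rescaled metric and measure
\[
d=n^{1/Q}\varrho,\qquad \nu=n\mu .
\]
Balls now refer to $d$. They satisfy the same regularity bounds with $\nu$ in place of $\mu$, and the diameter of $\X$ is $\Theta(n^{1/Q})=o(\sqrt n)$. The constants $c,C$ may change from line to line.

{\bf The matching functional.} We add finite sets modulo two. Thus $X+E$ is the symmetric difference, and $X+x$ inserts or deletes the point $x$. For an even set $E$, let $m(E)$ be the cost of a minimum perfect matching. The triangle inequality gives $m(E+E')\le m(E)+m(E')$.

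Fix $o\in\X$. Let $\overline X$ be whichever of $X$ and $X+o$ is even, and put $F(X)=m(\overline X)$. Then
\begin{equation}\label{lip}
F(X+o)=F(X),\qquad |F(X+E)-F(X)|\le m(\overline E).
\end{equation}
On a sample of size $n$, the value of $F$ differs from $n^{1/Q}L_n$ by at most the diameter. It therefore suffices to study $F$.

{\bf Ties.} Fix a Borel linear order on pairs of points. Of two matchings with equal cost, prefer the one that contains the first pair on which they differ. This selects one minimum matching, which we call {\it the optimal matching}. Every subset of its edges is the optimal matching of the corresponding endpoints.

We write $\MST(V)$ for the length of a minimum spanning tree of $V$. The following standard bound is the analogue of the smoothness lemmas in~\cite{CPS}.

\begin{lemma}\label{smooth}
If $V$ consists of $k$ points in a ball of radius $r$, then every even set $E\subset V$ satisfies $m(E)\le\MST(V)\le Crk^{1-1/Q}$.
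\end{lemma}

\pf By comparing volumes, among any $j\ge2$ of the points there are two within distance $Crj^{-1/Q}$. Join them, discard one of them, and repeat. This proves the second inequality. For the first, $E$ is the sum of those tree edges that have an odd number of points of $E$ on each side. \qedf

{\bf Poisson samples.} Let $\zeta$ be a Poisson process with intensity $a\nu$, where $0<a\le1$. Write $\nabla_xH=H(\zeta+x)-H(\zeta)$. We use the Mecke formula and the standard inequalities~\cite[Chapters 4 and 18]{LP}
\begin{equation}\label{poincare}
a\int(\E\nabla_xH)^2\,d\nu(x)\le\Var H\le a\int\E(\nabla_xH)^2\,d\nu(x).
\end{equation}

Let $Y$ be the union of $\zeta$ and an independent copy of it. Given $Y$, the set $\zeta$ is a uniformly random subset of $Y$. Consequently,
\begin{equation}\label{flip}
(\zeta+y,Y)\ \text{has the law of}\ (\zeta,Y)\ \text{if $y\in Y$ is chosen from $Y$ alone.}
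\end{equation}
For a fixed finite set $\xi$, define the {\it mean insertion cost}
\[
u_\xi(x)=\E[F(\xi+\zeta+x)-F(\xi+\zeta)].
\]

\begin{lemma}\label{ubound}
For all $\xi$ and $x$ we have $|u_\xi(x)|\le Ca^{-1/Q}$.
\end{lemma}

\pf Let $y$ be a point of $Y$ nearest to $x$, with $y=o$ if $Y$ is empty. Then $\Pr(d(x,y)>s)\le\exp(-2as^Q/A)$. By (\ref{flip}) and (\ref{lip}),
\[
|u_\xi(x)|=\big|\E[F(\xi+\zeta+x+y)-F(\xi+\zeta)]\big|\le\E\, d(x,y)\le Ca^{-1/Q}.
\]
\qedf

\section{The tree of moats}\label{moats}

Dual solutions of the matching problem can be viewed as packings of moats~\cite{JP}, or as $1$-Lipschitz maps to trees~\cite{PZ}. We need a choice of dual solution that is stable under changes of the point set.

Recall that a {\it $T$-join} in a graph is a set of edges whose odd-degree vertices are exactly those of $T$. Let $\tau(T)$ be the least size of a $T$-join.

\begin{theorem}[Seb\H{o}~\cite{Sebo}]\label{sebo}
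In a connected bipartite graph, let $J$ be a minimum $T$-join, let $o$ be a vertex, and put $\ell(v)=\tau(T+o+v)$. The values of $\ell$ at the ends of any edge differ by exactly one. For every integer $i$, a component of the subgraph induced by $\{\ell\le i\}$ is left by exactly one edge of $J$ if it misses $o$, and by none if it contains $o$.
\end{theorem}

(Seb\H{o} states this for $\ell-\tau(T)$, which is the distance from $o$ when the edges of $J$ have weight $-1$ and all other edges have weight $1$.)

Given a finite set $X$, define the $1$-Lipschitz function $\pi(z)=F(X+z)$, and put
\[
\Lambda(p,q)=\inf\ \max_{1\le i\le k}\ \tfrac12\big(\pi(p_{i-1})+\pi(p_i)+d(p_{i-1},p_i)\big),
\]
where the infimum is over chains $p=p_0,\ldots,p_k=q$ with $k\ge1$. We have
\begin{equation}\label{Lambda}
\max(\pi(p),\pi(q))\le\Lambda(p,q)\le\tfrac12\big(\pi(p)+\pi(q)+d(p,q)\big)\le\pi(p)+d(p,q).
\end{equation}
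The relation $\Lambda(p,q)\le s$ is an equivalence relation on $\{\pi\le s\}$. Its classes are the {\it moats of $X$ at level $s$}. The {\it width} of a family of moats is the integral over $s$ of the number of its members at level $s$. We ignore families of width zero. A pair of points {\it crosses} a moat if exactly one of the two points belongs to it.

\begin{lemma}\label{moat}
(a) The moats crossed by $\{p,q\}$ have width at most $d(p,q)$.

(b) The moats that miss $o$ have total width $F(X)$, and each of them contains an odd number of points of $\overline X$.
\end{lemma}

\pf The width in (a) is $2\Lambda(p,q)-\pi(p)-\pi(q)$, so (a) follows from (\ref{Lambda}).

Let $V=X\cup\{o\}$. If $z\notin V$, its partner $y\in V$ in the optimal matching of $\overline{X+z}$ satisfies $\pi(z)=d(z,y)+\pi(y)$. Hence $\Lambda(z,y)=\pi(z)$, and replacing $z$ by $y$ increases no term of a chain. So every moat meets $V$, and chains between points of $V$ may be taken inside $V$.

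The moats whose trace on $V$ is a given nonempty proper subset $U$ have width
\[
\Big(\min_{p\in U,\,q\in V\setminus U}\Lambda(p,q)-\max_{p,p'\in U}\Lambda(p,p')\Big)_+ .
\]
This is continuous and homogeneous in the metric on $V$. We may therefore assume that all distances in $V$ are even integers.

Subdivide the complete graph on $V$ into unit edges, and apply Theorem~\ref{sebo} with $T=\overline X$. On $V$ we have $\ell=\pi$. At distance $i$ from $p$ along the subdivided edge $pq$, the value of $\ell$ is
\[
\min\big(\pi(p)+i,\ \pi(q)+d(p,q)-i\big).
\]
Thus the components of $\{\ell\le\lfloor s\rfloor\}$ correspond to the moats at level $s$. Over all integer levels, each edge of $J$ leaves exactly one component. The components missing $o$ therefore number $|J|=F(X)$. Each is left by one edge of $J$, so it contains an odd number of points of $T$. \qedf

For a finite set $G$ containing $o$, define the {\it depth}
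\[
D(z)=\min_{g\in G}\Lambda(z,g)-\pi(z).
\]
This is the width of the moats that contain $z$ and miss $G$.

\begin{lemma}\label{depth}
The function $D$ is $1$-Lipschitz. If $X$ is replaced by $X+E$ with $E$ even, then $D$ changes everywhere by at most $2m(E)$.
\end{lemma}

\pf The first claim follows from Lemma~\ref{moat}(a). For the second, (\ref{lip}) shows that $\pi$ changes by at most $m(E)$, and hence so does $\Lambda$. \qedf

\section{Comparing two optimal matchings}\label{compare}

In this section $a\in(0,1]$ is fixed, and constants may depend on it. For each $n$ we are given deterministic sets $\xi,\xi'$ with
\begin{equation}\label{hyp}
|\xi|,|\xi'|\le2n,\qquad |\xi+\xi'|=o(n).
\end{equation}
Our aim is to compare $u_\xi$ with $u_{\xi'}$. Put $X=\xi+\zeta$ and $X'=\xi'+\zeta$, and let $M,M'$ be the optimal matchings of $\overline X,\overline{X'}$. Define
\[
\Phi(\zeta)=F(X)-F(X').
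\]
Then $u_\xi(x)-u_{\xi'}(x)=\E\nabla_x\Phi$, and adding an even set $E$ to $\zeta$ changes $\Phi$ by at most $2m(E)$.

Let $\Delta=(\xi+\xi')\cup\{o\}$. By Lemma~\ref{smooth}, there are positive numbers $\varepsilon_n\to0$ with $\MST(\Delta)\le\varepsilon_n^2n$. Let $G$ be the union of $\Delta$ and an independent Poisson process of intensity $\varepsilon_n\nu$. Then $\E\,\MST(G)=o(n)$. Moats and depths will refer to $X$ and $G$. When we modify $\zeta$, we keep $G$ fixed.

Call a moat {\it bad} if it misses $\Delta$ but is not crossed by exactly one edge of $M$ and exactly one edge of $M'$. Call it {\it good} if it misses $G$ and is not bad. We use two error terms:
\begin{itemize}
\item ${\rm bad}(z)$ is the width of the bad moats that contain $z$ and miss $G$;
\item $\err(e)\ge0$ is the length of the edge $e$ minus the width of the good moats it crosses.
\end{itemize}

\begin{lemma}\label{errors}
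We have $\E\int{\rm bad}\,d\mu\le2\varepsilon_n$ and $\E\sum_{e\in M\cup M'}\err(e)=o(n)$.
\end{lemma}

\pf A moat that misses $o$ and meets $\Delta$ is crossed by an edge of the minimum spanning tree of $\Delta$. So the moats missing $\Delta$ have width at least $F(X)-\MST(\Delta)$. Each of them is odd for both $\overline X$ and $\overline{X'}$, and is therefore crossed by both matchings.

By Lemma~\ref{moat}, $M$ crosses each of them exactly once. Since $F(X')\le F(X)+\MST(\Delta)$, those crossed more than once by $M'$ have width at most $2\varepsilon_n^2n$. Given $\zeta$, a bad moat $U$ misses $G$ with probability $e^{-\varepsilon_nn\mu(U)}$, and $\mu(U)e^{-\varepsilon_nn\mu(U)}\le1/(\varepsilon_nn)$. This proves the first claim.

In the same way, the good moats have width at least $F(X)-\MST(G)-2\varepsilon_n^2n$. The sum of the errors is at most $F(X)+F(X')$ minus twice this width, which proves the second claim. \qedf

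\subsection{The deep case}

Fix $r\ge1$. Let $x_0$ be an independent point with law $\mu$, and put $B=B(x_0,r)$. Let $\G$ be the $\sigma$-field generated by $x_0$, $\zeta\setminus B$, and the parity of $|\zeta\cap B|$. Consider the event
\[
{\cal D}=\{\Var(\Phi(\zeta)\mid\G)\le9r^2\}.
\]

\begin{lemma}\label{deep}
$\displaystyle\lim_{K\to\infty}\limsup_{n\to\infty}\Pr(D(x_0)>K,\ {\cal D}^c)=0$.
\end{lemma}

\pf Let $\zeta,\zeta_1,\zeta_2$ be conditionally independent and identically distributed given $\G$. Use subscripts for the objects built from $\zeta_1$ and $\zeta_2$. Let $k$ be the total number of points of the three processes in $B$. The sum of any two of them is an even subset of $B$ with matching cost at most $rk$. We first show that
\begin{equation}\label{osc}
|\Phi(\zeta_1)-\Phi(\zeta_2)|\le4r
\end{equation}
whenever $D(x_0)>4rk+r+1$ and ${\rm bad}_1(x_0),{\rm bad}_2(x_0)\le1$.

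By Lemma~\ref{depth}, $D_1(x_0)>2rk+r+1$. Put $E=\zeta_1+\zeta_2$ and consider the moats of $X_1$ that miss $o$. Apart from a family of width at most $m(E)$, they are odd for $\overline{X_2}$ and hence crossed by $M_2$. Since $F(X_2)\le F(X_1)+m(E)$, those crossed more than once by $M_2$ have width at most $2m(E)\le2rk$. By (\ref{Lambda}), those containing $x_0$ but not all of $B$ have width at most $r$. So there is a moat $U\supset B$ that misses $\Delta$ and is crossed exactly once by $M_1'$ and exactly once by $M_2$.

The symmetric difference of $M_1'$ and $M_2$ consists of cycles and paths. The ends of the paths are the points of $E$ and some points of $\Delta$. A path from $E$ to $\Delta$ must leave $U$, so there are at most two such paths. Let $E_0$ be the set of their ends in $E$. It is even, so $m(E_0)\le2r$.

Exchange the two matchings along all paths with both ends in $E$. This produces perfect matchings of $\overline{X_2'}+E_0$ and $\overline{X_1}+E_0$ with unchanged total length. Hence
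\[
F(X_2')+F(X_1)\le F(X_1')+F(X_2)+4r,
\]
that is, $\Phi(\zeta_1)-\Phi(\zeta_2)\le4r$. Interchanging the indices gives (\ref{osc}).

On ${\cal D}^c$, the conditional second moment of $\Phi(\zeta_1)-\Phi(\zeta_2)$ exceeds $18r^2$. Its conditional fourth moment is bounded in terms of $r$, because its absolute value is at most $2rk$. So on ${\cal D}^c$ the inequality (\ref{osc}) fails with conditional probability at least some $c_r>0$. By Lemma~\ref{errors},
\[
c_r\,\Pr(D(x_0)>K,\ {\cal D}^c)\le\Pr(4rk+r+1\ge K)+4\varepsilon_n .
\]
Since $\E k\le Cr^Q$, the lemma follows. \qedf

\subsection{The shallow case}

The symmetric difference of $M$ and $M'$ consists of cycles and of paths with ends in $\Delta$. Count the lengths of $M$-edges positively and those of $M'$-edges negatively. Every cycle has signed length zero, since otherwise one of the two matchings could be improved.

Order $\Delta$, and direct each path from its smaller end. For a point $z$ on a path, let $S(z)$ be the signed length of the part of the path before $z$. If $z$ and $w$ lie on the same path, then
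\begin{equation}\label{signed}
|S(w)-S(z)|\le D(z)+D(w)+\sum_{e\text{ between }z\text{ and }w}\err(e).
\end{equation}
Indeed, the subpath crosses a good moat at most once with each sign. The contributions cancel unless the moat contains exactly one of $z$ and $w$. Similarly, every edge $e=\{z,y\}$ of $M\cup M'$ satisfies
\begin{equation}\label{edge}
d(z,y)\le D(z)+D(y)+\err(e).
\end{equation}

For an integer $k$, define a function on the real line by
\[
W^+_z=\frac1k\sum_w\one_{[S(w),\,S(w)+1]},
\]
where $w$ runs over the points between $1$ and $k$ steps after $z$. Define $W_z^-$ in the same way from the points before $z$. Both functions have integral at most one.

\begin{lemma}\label{windows}
One can choose $k=k_n\to\infty$ and $\eta_n\to0$ with the following property. For all fixed $K,\beta>0$, the expected number of points $z$ on paths for which (i) or (ii) fails is at most $C\beta n+o(n)$.
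\begin{itemize}
\item[(i)] $\|W_z^+-W_z^-\|_{L^2(\mathbb R)}\le\eta_n$.
\item[(ii)] If $D(z)\le K$, then $W_z^+$ has integral at least $\beta$ over some interval of length $4K+3$.
\end{itemize}
\end{lemma}

\pf Let $I=I_n\to\infty$ so slowly that $4^I(|\Delta|+\E\sum\err(e))=o(n)$.

Along one path, the functions $\one_{[S(z),S(z)+1]}$ form a finite sequence of unit vectors in $L^2(\mathbb R)$, which we extend by zeros. The sequence $W_z^+-W_z^-$ is obtained from it by a convolution. For $|\theta|\le\pi$, the multiplier of this convolution has modulus
\[
\frac2k\Big|\sum_{j=1}^k\sin j\theta\Big|\le C\min\Big(k|\theta|,\frac1{k|\theta|}\Big).
\]
The squares of these bounds have a uniformly bounded sum over $k=2^i$. By Plancherel's theorem, some $k=2^i$ with $I<i\le2I$ therefore satisfies
\[
\E\sum_z\|W_z^+-W_z^-\|^2\le Cn/I.
\]
With $\eta_n=I^{-1/4}$, condition (i) fails for $o(n)$ points in expectation.

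For (ii), cut each path into blocks of $k$ consecutive points and at most one shorter block. In each block discard the last $\lceil\beta k\rceil$ points of depth at most $K$. In expectation this discards at most $C\beta n+o(n)$ points. Also discard every point whose next $k$ edges have total error greater than one. There are at most $k\sum\err(e)$ of these, which is $o(n)$ in expectation.

Each remaining point $z$ of depth at most $K$ is followed, within $k$ steps, by at least $\beta k$ points $w$ of depth at most $K$. By (\ref{signed}), they satisfy $|S(w)-S(z)|\le2K+1$. \qedf

Moving a single point of a path translates $W^+$ and leaves $W^-$ fixed. The next lemma exploits the conflict between this fact and conditions (i) and (ii).

\begin{lemma}\label{shallow}
Fix $K,L\ge1$ and $0<\delta<1$. Let $x$ be an independent point with law $\mu$, and let $\Gamma_x$ be the connected component of $x$ in $B(x,L)$. Then
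\[
\Pr\Big(D(x)\le K,\ \sup_{z\in\Gamma_x}|\Phi(\zeta+x+z)-\Phi(\zeta)|>\delta\Big)\longrightarrow0 .
\]
\end{lemma}

\pf Constants in this proof may depend on $K$ and $L$. Fix $R$ large in terms of $K$ and $L$, and put
\[
q=\lceil R^{2Q+2}\rceil,\qquad \gamma=A^{-1}\Big(\frac\delta{8q}\Big)^Q,\qquad R'=\Big(\frac R\gamma\Big)^2,\qquad K'=K+3(L+1).
\]
We show that the probability in question is at most
\begin{equation}\label{target}
C/R+C\,\Pr(R/2\le D(x)\le2R')+o(1).
\end{equation}
This suffices. Averaging (\ref{target}) over $I$ values of $R\ge I$ with disjoint intervals $[R/2,2R']$ bounds the upper limit by $2C/I$, for every $I$.

{\it Step 1: few positions are exceptional.} Call a point of $\zeta$ exceptional if its edge in $M$ or in $M'$ has error greater than $1$ or length greater than $R'$. Also call it exceptional if it lies on a path and violates (i) or (ii) of Lemma~\ref{windows}, with parameters $K'$ and $\beta=1/R'$. By Lemmas~\ref{smooth}, \ref{errors} and~\ref{windows}, the expected number of exceptional points is at most $Cn/R'+o(n)$.

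Let ${\cal E}$ be the set of $z\in B(x,L+1)$ that are exceptional in the configuration $\zeta+x+z$. Include in ${\cal E}$ the finite set $\xi\cup\xi'\cup\zeta\cup\{x,o\}$. The two-point Mecke formula and the Cauchy--Schwarz inequality give
\[
\E\,\nu({\cal E})\le\frac1{a^2n}\,\E\sum_{z\in\zeta\text{ exceptional}}|\zeta\cap B(z,L+1)|\le \frac{C\gamma}R+o(1).
\]
Hence, outside an event of probability $C/R+o(1)$, we have $\nu({\cal E})<\gamma$. By Markov's inequality we may also assume that $B(x,2R)$ contains at most $R^{Q+1}$ points of $\xi\cup\xi'\cup\zeta\cup\{x,o\}$.

{\it Step 2: partners are nearby.} Keep the notation $D$ for the depth in the configuration $\zeta$, and define
\[
J=\int\one\{R/2\le D(w)\le2R',\ d(x,w)\le4D(w)\}\,D(w)^{-Q}\,d\nu(w).
\]
Integrating over $x$ first gives $\E J\le A4^Q\,\Pr(R/2\le D(x)\le2R')$. At the price allowed in (\ref{target}), we may assume that $J<A^{-1}8^{-Q}$.

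Suppose that $D(x)\le K$, and let $z\in B(x,L+1)\setminus{\cal E}$. By Lemma~\ref{depth}, depths in $\zeta+x+z$ differ from $D$ by at most $2(L+1)$. In particular, $z$ has depth at most $K'$ in that configuration.

Let $y$ be either of the two partners of $z$, and put $l=d(z,y)\le R'$. By (\ref{edge}) and the Lipschitz property of $D$, we have $|D(y)-l|\le C$. If $l\ge R$, then both $D(w)$ and $d(x,w)$ lie in $[l/2,2l]$ for all $w\in B(y,l/4)$. This would give $J\ge A^{-1}8^{-Q}$. So $l<R$. As $z$ ranges over $B(x,L+1)\setminus{\cal E}$, its ordered pair of partners therefore takes at most $q$ values.

{\it Step 3: moving a point.} The function $\varphi(z)=\Phi(\zeta+x+z)$ is $2$-Lipschitz, and $\varphi(x)=\Phi(\zeta)$. Suppose that it varies by more than $\delta$ on the connected set $\Gamma_x$. Then there are $q+1$ points of $\Gamma_x$ whose values are spaced $\delta/q$ apart.

The ball of radius $\delta/(8q)$ around each of them has measure at least $\gamma$, so it contains a position outside ${\cal E}$. Two of these positions, $z_1$ and $z_2$, have the same partners $y$ in $M$ and $y'$ in $M'$. The number $h=\varphi(z_2)-\varphi(z_1)$ satisfies $|h|\ge\delta/(2q)$.

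By our rule for ties, all other edges of $M$ and $M'$ are the same for the two positions. Hence $h$ is the change in $d(z,y)-d(z,y')$. It follows that $y\ne y'$. The moving point cannot lie on a cycle, because a cycle has signed length zero in both configurations. So it lies on a path, and the move fixes $W^-$ and translates $W^+$ by $h$.

Write $W=W^+_{z_1}$. Condition (i), applied in both configurations, gives $\|W-W(\cdot-h)\|\le2\eta_n$. Let $H$ be the interval supplied by (ii). For every fixed $j\ge0$,
\[
\int_{H+jh}W\ge\beta-2j\eta_n|H|^{1/2}=\beta-o(1).
\]
The intervals $H+jh$ cover each real number at most $1+2q|H|/\delta$ times, and $\int W\le1$. Summing over $0\le j<j_0$, for a sufficiently large $j_0$ independent of $n$, gives a contradiction when $n$ is large. This proves (\ref{target}). \qedf

\subsection{Stability of the insertion cost}

Let $\K$ be the union of the connected components of $\X$ that have more than one point. It is a Borel set, because the components of diameter at least any given number have a closed union.

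\begin{proposition}\label{stable}
Under (\ref{hyp}), $\int_\K|u_\xi-u_{\xi'}|\,d\mu\to0$.
\end{proposition}

\pf Fix $0<\delta<1$. For a constant $L$, let $\K_n$ be the set of $x$ for which $\Gamma_x$ contains a point at distance $L$ from $x$. By the boundary bumping theorem~\cite[Chapter 5]{Nadler}, $x\in\K_n$ whenever the component of $x$ in $\X$ is not contained in $B(x,L)$. Since $d=n^{1/Q}\varrho$, it follows that $\mu(\K\setminus\K_n)\to0$.

For $x\in\K_n$, the set $\Gamma_x$ has points at every distance from $x$ up to $L$. Its $\delta$-neighborhood thus has $\nu$-measure at least $cL\delta^{Q-1}$. Choose $L$ so large that this neighborhood meets the doubled sample $Y$ with probability at least $1-\delta^2$. Let $y$ be a point of $Y$ in the neighborhood if there is one. Otherwise choose $y$ as in Lemma~\ref{ubound}. Put
\[
Z=\Phi(\zeta+x+y)-\Phi(\zeta),\qquad\text{so that}\qquad |Z|\le2d(x,y).
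\]

Fix $r\ge2(L+1)$. Let $x$ have law $\mu$, and draw $x_0$ from the normalized restriction of $\mu$ to $B(x,r/2)$. The law of $x_0$ is at most $A^2\mu$, and the joint law is at most $Cr^{-Q}\mu(dx_0)\nu(dx)$. Define $B$, $\G$ and ${\cal D}$ from $x_0$ as in Lemma~\ref{deep}. Write $\E'$ for expectation with $x$ and $x_0$ fixed. By (\ref{flip}),
\begin{equation}\label{split}
u_\xi(x)-u_{\xi'}(x)=\E'[Z\one_{\cal D}]+\E'[Z\one_{{\cal D}^c}].
\end{equation}

Consider the second term for $x\in\K_n$. If $D(x)>K$, then $D(x_0)>K-r$. By Lemma~\ref{deep} and the Cauchy--Schwarz inequality, this case contributes at most $\delta$ on average when $K$ and $n$ are large. The case in which $Y$ misses the neighborhood of $\Gamma_x$ contributes at most $C\delta$. In the remaining case, Lemma~\ref{shallow} gives $|Z|\le3\delta$ outside an event of probability $o(1)$. Hence
\[
\limsup_n\E\big[|Z|\,\one_{{\cal D}^c}\one_{\K_n}(x)\big]\le C\delta ,
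\]
with $C$ independent of $\delta$, $L$ and $r$.

For the first term, put $\Psi=(\Phi-\E[\Phi\mid\G])\one_{\cal D}$. Here the conditional mean and the indicator are regarded as functions of $\zeta\setminus B$ and the parity of $|\zeta\cap B|$. Then
\[
\E'\Psi^2\le9r^2,\qquad |\Psi(\zeta)|\le Cr(|\zeta\cap B|+r^Q).
\]
The event $\{y\in Y\cap B\}$ depends only on $Y$, $x$ and $x_0$, and it fails with probability at most $e^{-cr^Q}$. On this event $Z\one_{\cal D}=\Psi(\zeta+x+y)-\Psi(\zeta)$. So (\ref{flip}) gives
\[
\big|\E'[Z\one_{\cal D}]-\E'\nabla_x\Psi\big|\le Cr^{Q+1}e^{-cr^Q}.
\]
By the first inequality of (\ref{poincare}), $\int(\E'\nabla_x\Psi)^2d\nu(x)\le9r^2/a$ for every $x_0$. Therefore $\E|\E'\nabla_x\Psi|\le Cr^{1-Q/2}$.

Combining these bounds with (\ref{split}) and Lemma~\ref{ubound}, we get
\[
\limsup_n\int_\K|u_\xi-u_{\xi'}|\,d\mu\le C\delta+Cr^{1-Q/2}+Cr^{Q+1}e^{-cr^Q}.
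\]
Since $Q>2$, we may let $r\to\infty$ and then $\delta\to0$. \qedf

\section{The central limit theorem}\label{clt}

\subsection{The Poisson case}

Let $\Pi$ be a Poisson process with intensity $\nu$, and let $N=|\Pi|$.

\begin{proposition}\label{poisson}
Fix $\alpha\in\mathbb R$ and put $H=F(\Pi)-\alpha N$. Then $\Var H\le C(1+\alpha^2)n$, and for every real $\theta$,
\[
\E\exp\Big(i\theta\,\frac{H-\E H}{\sqrt n}\Big)-\exp\Big(-\frac{\theta^2\,\Var H}{2n}\Big)\longrightarrow0 .
\]
\end{proposition}

\pf Give the points independent uniform arrival times in $[0,1]$. Let $\xi_t$ be the set of points arriving before time $t$, and let $u_t$ be $u_{\xi_t}$ with $a=1-t$. The martingale representation for Poisson functionals~\cite{LPm} expresses $H-\E H$ as the integral of $u_t(x)-\alpha$ against the compensated process. In particular,
\begin{equation}\label{ito}
\frac{\Var H}n=\int_0^1\E\int(u_t-\alpha)^2\,d\mu\,dt .
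\end{equation}
By Lemma~\ref{ubound}, $|u_t|\le C(1-t)^{-1/Q}$, which is square integrable. This gives the variance bound. It also shows that the times after $t_0$ contribute uniformly little to (\ref{ito}) when $t_0$ is near $1$.

Fix $t_0<1$. We claim that
\[
V=\int_0^{t_0}\!\!\int(u_t-\alpha)^2\,d\mu\,dt\qquad\text{satisfies}\qquad\E|V-\E V|\to0 .
\]
Assume this for the moment, and put $g=\theta(u_t-\alpha)\one_{t\le t_0}/\sqrt n$. If $I(g)$ denotes its compensated integral, the bounded exponential martingale gives
\[
\E\exp\Big(iI(g)-\iint(e^{ig}-1-ig)\,d\nu\,dt\Big)=1 .
\]
The double integral equals $-\theta^2V/2+O(n^{-1/2})$, and $V$ is bounded. Thus $\E e^{iI(g)}-e^{-\theta^2\E V/2}\to0$, and letting $t_0\to1$ proves the proposition. We prove the claim separately for the integrals over $\K$ and over its complement.

{\it The integral over $\K$.} Fix $t\le t_0$ and put $v(\xi)=\int_\K(u_\xi-\alpha)^2d\mu$. Suppose that $v(\xi_t)-\E v(\xi_t)$ does not tend to zero in probability. Along a subsequence, there are then $\epsilon>0$ and two families ${\cal A},{\cal A}'$ of configurations, each of probability at least $\epsilon$, on which the values of $v$ are at least $\epsilon$ apart. We may assume that all these configurations have at most $2n$ points.

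The function $\xi\mapsto\min_{\xi'\in{\cal A}'}|\xi+\xi'|$ vanishes on ${\cal A}'$ and has variance at most $n$, by (\ref{poincare}). So there are $\xi\in{\cal A}$ and $\xi'\in{\cal A}'$ with $|\xi+\xi'|=O(\sqrt n)$. This contradicts Proposition~\ref{stable}. Bounded convergence now handles the integral over $t$.

{\it The integral over $\X\setminus\K$.} Each component of a compact metric space is the intersection of a decreasing sequence of clopen sets. A component not contained in $\K$ is a single point and has measure zero. By compactness, for every $\epsilon>0$ there is a finite partition of $\X$ into clopen sets $U_j$, independent of $n$, with $\mu(U_j\setminus\K)\le\epsilon$.

Distinct $U_j$ are at distance at least $c_\epsilon n^{1/Q}$. If an optimal matching has $k$ edges between distinct parts, Lemma~\ref{smooth} applied to their ends gives $c_\epsilon k\le Ck^{1-1/Q}$. So $k$ is bounded. Rerouting these edges through $o$ shows that
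\[
0\le\sum_jF(\Pi\cap U_j)-F(\Pi)\le C_\epsilon n^{1/Q}=o(\sqrt n).
\]
Let $\tilde u_t$ be the integrand in the martingale representation of the sum. The isometry (\ref{ito}), applied to the difference, gives $\int_0^1\E\int(u_t-\tilde u_t)^2d\mu\,dt\to0$. This remains true if we truncate $\tilde u_t$ at the bound of Lemma~\ref{ubound}.

On $U_j$, the function $\tilde u_t$ depends only on the arrivals in $U_j$. Hence $\int_0^{t_0}\int_{\X\setminus\K}(\tilde u_t-\alpha)^2d\mu\,dt$ is a sum of independent terms. With $C$ depending also on $t_0$ and $\alpha$, its variance is at most $C\sum_j\mu(U_j\setminus\K)^2\le C\epsilon$. Since $\epsilon$ is arbitrary, the claim follows. \qedf

The next lemma shows that the fluctuations are not explained by $N$ alone.

\begin{lemma}\label{lower}
For large $n$, $\Var(F(\Pi)-\alpha N)\ge cn$ for all real $\alpha$.
\end{lemma}

\pf For a ball $B=B(x,s)$, put $\omega=\Pi\cap B$. Let $\omega^\circ$ be $\emptyset$ if $|\omega|$ is even and $\{x\}$ if it is odd. For a finite set $E$ define $f(E)=\E F((\Pi\setminus B)+E)$. By (\ref{lip}),
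\begin{equation}\label{clump}
|f(\omega)-f(\omega^\circ)|\le\sum_{z\in\omega}d(z,x).
\end{equation}

Take $x$ with law $\mu$ and $s$ uniform in $[r,2r]$. Let $O$ be the set of points of $\omega$ whose partners in the optimal matching of $\overline\Pi$ are not in $\omega$. An edge of length $l$ has exactly one end in $B$ with probability at most $Cr^{Q-1}l/n$. Since $\E F(\Pi)\le Cn$, we get $\E|O|\le Cr^{Q-1}$. Lemma~\ref{smooth} then gives $\E\, m(O+\omega^\circ)\le Cr^{Q-1+1/Q}$.

In expectation, at least $cr^Q$ points of $\omega$ have no other point of $\Pi$ within distance one. So the edges inside $\omega$ have expected total length at least $cr^Q-Cr^{Q-1}$. Deleting these edges and adding a matching of $O+\omega^\circ$ shows that
\[
\E[f(\omega)-f(\omega^\circ)]\ge cr^Q-Cr^{Q-1+1/Q}\ge2
\]
for a suitable constant $r$.

For each fixed ball, this expectation is bounded above by a constant, by (\ref{clump}). So a set of centers of $\mu$-measure at least $c$ admits a radius for which it is at least $1$. A greedy choice yields $cn$ disjoint balls of this kind.

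Fix one of them. By (\ref{clump}), there is a bounded integer $k\ge1$ such that the mean of $f(\omega)-f(\omega^\circ)$, given $|\omega|=k$, is at least $1/2$. With probability at least $c$, the set $\omega$ consists of $k$ points within $1/(4k)$ of $x$, and then this difference is at most $1/4$. Thus
\[
\Var(f(\omega)-\alpha|\omega|)\ge\E\,\Var\big(f(\omega)\,\big|\,|\omega|\big)\ge c.
\]
The conditional expectations of $F(\Pi)-\alpha N$ given the points in disjoint balls are orthogonal after centering. Summing over the balls proves the lemma. \qedf

\subsection{A fixed number of points}

Let $F_k$ be the value of $F$ on $k$ independent points with law $\mu$. The metric is still $d=n^{1/Q}\varrho$.

\begin{lemma}\label{couple}
Fix $0<\delta\le1/3$. Let $n$ be large and $|k-n|\le\delta\sqrt n$. One can construct $F_n$ together with a random variable $F'$ and an event ${\cal E}$ such that $\Pr({\cal E}^c)\le e^{-cn}$,
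\[
\E\big[|F'-F_n|\ \big|\ F_n,{\cal E}\big]\le C\delta\sqrt n,\qquad
\Pr(F_k\in\cdot\,)\ge(1-3\delta^2)\,\Pr(F'\in\cdot\,,\ {\cal E}).
\]
\end{lemma}

\pf First let $k=n+2j$. Draw $2n$ independent points and match them optimally. The $n$ pairs have total length at most $Cn$. A uniformly random $n$-element subset is an independent sample, and we use it to define $F_n$.

Let $s$ be the number of pairs that this subset splits, and put ${\cal E}=\{s\le3n/4\}$. If the points were selected by fair coins, $s$ would be $Binomial(n,1/2)$. We are conditioning on an event of probability at least $c/\sqrt n$, so $\Pr({\cal E}^c)\le e^{-cn}$.

On ${\cal E}$ there are $l=(n-s)/2\ge n/8$ empty pairs and equally many full pairs. Add $j$ random empty pairs if $j\ge0$, and remove $|j|$ random full pairs otherwise. Let $F'$ be the resulting value of $F$. Given the points and the original subset, the expected change is at most $C|j|$.

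Given $s$, the new subset is uniform among the $k$-element subsets that split $s$ pairs. The probabilities of a given value of $s$ for uniform subsets of sizes $k$ and $n$ have ratio
\[
\frac{\binom{2l}{l+j}}{\binom{2l}{l}}\cdot\frac{\binom{2n}{n}}{\binom{2n}{k}}\ \ge\ 1-\frac{j^2}l\ \ge\ 1-\frac{8j^2}n .
\]
This proves the last assertion.

If $k-n$ is odd, apply the construction to $k-1$ and add one independent point. This changes $F$ by $o(\sqrt n)$. \qedf

\noindent{\bf Proof of Theorem~\ref{main}:} Put $e_n=\E F(\Pi)$. Every subsequence has a further subsequence along which the covariance matrix of
\[
\big(F(\Pi)-e_n,\ N-n\big)/\sqrt n
\]
converges. By Proposition~\ref{poisson} and the Cram\'er--Wold theorem, this vector converges in distribution to $(\sigma Z_1+\alpha Z_2,\ Z_2)$, where $Z_1,Z_2$ are independent standard normal variables. Lemma~\ref{lower} and the variance upper bound give $c\le\sigma^2\le C$.

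By Lemma~\ref{couple}, the laws of $(F_k-e_n)/\sqrt n$ and $(F_n-e_n)/\sqrt n$ are within $C\delta+o(1)$ in the bounded Lipschitz metric whenever $|k-n|\le\delta\sqrt n$. Condition on $|N-n|\le\delta\sqrt n$, let $n\to\infty$, and then let $\delta\to0$. It follows that $(F_n-e_n)/\sqrt n$ converges in distribution to $\sigma Z_1$.

The variables $(F(\Pi)-e_n)^2/n$ are uniformly integrable, since their means converge to the mean of their limit. Take $\delta=1/3$ in Lemma~\ref{couple}, apply Markov's inequality to $|F'-F_n|$, and average over $k$ with Poisson weights. For all $t\ge0$ this gives
\[
\Pr(|F_n-e_n|>t+C\sqrt n)\le C\,\Pr(|F(\Pi)-e_n|>t)+e^{-cn}.
\]
Since $|F_n-e_n|\le Cn$, the variables $(F_n-e_n)^2/n$ are uniformly integrable as well. Hence $\E F_n-e_n=o(\sqrt n)$ and $\Var F_n/n\to\sigma^2$.

The initial subsequence was arbitrary, and $|F_n-n^{1/Q}L_n|=o(\sqrt n)$ uniformly. Both assertions of the theorem follow. \qedf

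\subsection{Important special cases}

Theorem~\ref{main} applies to each of the following spaces with its natural measure.
\begin{itemize}
\item The ends of an infinitely deep balanced HST with $b\lambda^2>1$. Here $Q=\log b/\log(1/\lambda)$.
\item The cube $[0,1]^k$ with edge cost $\|x-y\|^p$, for any norm and any $0<p\le1$ with $p<k/2$. Here $Q=k/p$.
\item Compact Riemannian manifolds of dimension at least three, and closed Carnot--Carath\'eodory balls in the first Heisenberg group, where $Q=4$.
\item Self-similar sets of dimension greater than two that satisfy the open set condition. The Menger sponge has $Q=\log20/\log3$.
\end{itemize}
In each case the metric may be replaced by any bi-Lipschitz equivalent metric. The measure may also be given any measurable density bounded away from zero and infinity.

\section{Dimension at most two}\label{low}

When $Q\le2$, the parity of a single large cluster can dominate the fluctuations. In this section distances are not rescaled.

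Let ${\cal Y}\subset[0,1]$ be a compact set that contains $o=0$ and is $(Q/2)$-regular for the usual metric. We may take the interval when $Q=2$ and a self-similar Cantor set otherwise. With the metric $\varrho(x,y)=|x-y|^{1/2}$, the set ${\cal Y}$ is $Q$-regular.

\begin{lemma}\label{bounded}
If $\zeta$ is a Poisson process on ${\cal Y}$ whose intensity is any multiple of the regular measure, then $\Var F(\zeta)\le1/2$.
\end{lemma}

\pf List the doubled sample $Y$ as $y_1<y_2<\cdots$, and put $y_0=o$. Then $\sum_i\varrho(y_{i-1},y_i)^2\le1$. Given $Y$, and ignoring the point $o$, the set $\zeta$ has the law of $\sum_i\epsilon_i\{y_{i-1},y_i\}$ with independent fair bits $\epsilon_i$. Changing $\epsilon_i$ changes $F$ by at most $\varrho(y_{i-1},y_i)$. The Efron--Stein inequality gives $\Var(F(\zeta)\mid Y)\le1/4$.

By (\ref{flip}) and (\ref{lip}), inserting $x$ into $Y$ changes $\E[F(\zeta)\mid Y]$ by at most $\frac12\varrho(x,Y\cup\{o\})$. So (\ref{poincare}) and the Mecke formula give
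\[
\Var\,\E[F(\zeta)\mid Y]\le\tfrac14\,\E\sum_i\varrho(y_{i-1},y_i)^2\le\tfrac14 .
\]
\qedf

\noindent{\bf Proof of Theorem~\ref{sharp}:} Take two copies of ${\cal Y}$, each of mass $1/2$. Declare points in different copies to be at distance $T\ge1$. The resulting space is $Q$-regular.

Let $n$ be even, and let $N_1$ be the number of points in the first copy. Two edges between the copies can be replaced by one edge inside each copy at no extra cost. Therefore
\[
L_n=T\,\one\{N_1\text{ is odd}\}+L'+L'',
\]
where $L'$ and $L''$ are the matching costs inside the two copies.

The law $Binomial(n,1/2)$ of $N_1$ is at most a constant multiple of the Poisson law with mean $n/2$. Also $L'$ differs from the corresponding value of $F$ by at most one. By Lemma~\ref{bounded}, $\Var(L'+L'')\le C$, uniformly in $n$ and $T$.

The indicator is a fair bit. So for large $T$, the standardized cost is within $C/T$ in $L^2$ of a random sign. Its first absolute moment is then at least $1-C/T>\sqrt{2/\pi}$, while its second moment is one. It cannot converge to the standard normal law. \qedf

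\section{Conclusion}\label{conclusion}

The cost of the monochromatic minimum matching is asymptotically normal in every Ahlfors $Q$-regular space if and only if $Q>2$. On HSTs this condition reads $b\lambda^2>1$. The parity structure that solves the problem on a tree remains available in every metric space through the tree of moats, and it carries enough information to determine the limit law.

Several questions remain. Our argument gives no rate of convergence, and we do not assert that $n^{2/Q-1}\Var L_n$ has a limit. The examples of Section~\ref{low} are disconnected, and it would be interesting to know whether every connected $2$-regular space obeys a central limit theorem. Finally, the proof uses exact duality for matchings, so it does not extend as it stands to traveling salesman tours.

\begin{thebibliography}{50}

\bibitem{AW} M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. {\it Communications in Mathematical Physics,} 130:489--528, 1990.

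\bibitem{Alexander} K. S. Alexander. The RSW theorem for continuum percolation and the CLT for Euclidean minimal spanning trees. {\it The Annals of Applied Probability,} 6:466--494, 1996.

\bibitem{Chatterjee} S. Chatterjee. A general method for lower bounds on fluctuations of random variables. {\it The Annals of Probability,} 47:2140--2171, 2019.

\bibitem{CPS} B. Csaba, T. A. Plick, and A. Shokoufandeh. Optimal random matchings, tours, and spanning trees in hierarchically separated trees. arXiv:1307.6939, 2013.

\bibitem{FengCLT} S. Feng. Fluctuations of the quadratic matching cost on the flat torus: dimensions five and higher. arXiv:2610.14304, 2026.

\bibitem{FengVar} S. Feng. Variance bounds for minimum perfect matching problem by random walk on multinomial distribution. arXiv:2610.14337, 2026.

\bibitem{JP} M. J\"unger and W. Pulleyblank. New primal and dual matching heuristics. {\it Algorithmica,} 13, 1995.

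\bibitem{KestenLee} H. Kesten and S. Lee. The central limit theorem for weighted minimal spanning trees on random points. {\it The Annals of Applied Probability,} 6:495--527, 1996.

\bibitem{KR} K. Krishnan and G. Ray. Uniqueness and CLT for the ground state of the disordered monomer-dimer model on $\mathbb Z^d$. arXiv:2406.13089, 2024.

\bibitem{LPm} G. Last and M. D. Penrose. Martingale representation for Poisson processes with applications to minimal variance hedging. {\it Stochastic Processes and their Applications,} 121:1588--1606, 2011.

\bibitem{LP} G. Last and M. D. Penrose. {\it Lectures on the Poisson Process.} Cambridge University Press, 2017.

\bibitem{Mordant} G. Mordant. A central limit theorem for the random assignment problem. arXiv:2608.05123, 2026.

\bibitem{Nadler} S. B. Nadler, Jr. {\it Continuum Theory: An Introduction.} Marcel Dekker, 1992.

\bibitem{NS} C. M. Newman and D. L. Stein. Are there incongruent ground states in 2D Edwards--Anderson spin glasses? {\it Communications in Mathematical Physics,} 224:205--218, 2001.

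\bibitem{PZ} M. Petrache and R. Z\"ust. Matchings in metric spaces, the dual problem and calibrations modulo 2. arXiv:1410.0062, 2014.

\bibitem{Rhee} W. T. Rhee. A matching problem and subadditive Euclidean functionals. {\it The Annals of Applied Probability,} 3:794--801, 1993.

\bibitem{Sebo} A. Seb\H{o}. Undirected distances and the postman-structure of graphs. {\it Journal of Combinatorial Theory, Series B,} 49:10--39, 1990.

\bibitem{Steele} J. M. Steele. {\it Probability Theory and Combinatorial Optimization.} SIAM, 1997.

\bibitem{Talagrand} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. {\it Publications Math\'ematiques de l'IH\'ES,} 81:73--205, 1995.

\bibitem{Yukich} J. E. Yukich. {\it Probability Theory of Classical Euclidean Optimization Problems.} Springer, 1998.

\end{thebibliography}
\end{document}
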